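# ON THE UNIFICATION OF PARTS WITH TWO PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each type of part has two parameters and may replace any type that does not exceed it in either parameter. Production costs are arbitrary nondecreasing concave functions, positive for positive output, and the number of types produced may be limited. For every fixed $\varepsilon>0$ we find a plan within a factor $1+\varepsilon$ of the optimum in time polynomial in the number of types and the total number of parts. The problem is strongly NP-hard, so the time cannot also be polynomial in $1/\varepsilon$ unless P = NP.

**1.** The problem of unification asks which types of parts should be made when a larger part can stand in for a smaller one and long production runs are cheaper. It is a concave minimization problem. For linearly ordered types, Zukhovitskii, Polyak and Primak ⁽¹⁾ reduced it to a shortest path in a small network; the same recurrence appears in lot sizing ⁽²⁾. With two parameters, such as length and width, the order is only partial. The parts already provided for are then bounded by a staircase, and there are exponentially many staircases.

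This case is known as the two-dimensional assortment problem. It has been treated by heuristics ⁽³⁾, and a version with a prescribed number of types is NP-hard ⁽⁴⁾. The closest results with a guarantee concern geometric covering, since after linearization the problem becomes one of covering, with penalties, by weighted orthants in $\mathbb R^3$. For covering without penalties there is a polynomial approximation scheme when the weights are equal ⁽⁵⁾. For arbitrary weights there are a constant-factor algorithm ⁽⁶⁾ and a quasi-polynomial scheme ⁽⁷⁾. The scheme of ⁽⁸⁾ maximizes the volume covered by a given number of anchored boxes, and does not control the cost of what remains uncovered. I know of no earlier polynomial approximation scheme for two-parameter unification, even with unit demands and costs consisting of a set-up charge and a linear term.

Here such a scheme is given for arbitrary concave costs, with time polynomial in the number of types and the number of parts. As in ⁽¹⁾, the answer is a shortest path, but the arc lengths of each network are now distances in a preceding network. The new step is Lemma 3, which shows that polynomially many nodes suffice. The replacement of concave functions by supporting lines is standard ⁽⁹⁾. The general device of describing logarithmically many rounded numbers with logarithmically many bits in total is used in ⁽¹⁰⁾.

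**2.** There are $n$ types. Type $i$ has parameters $(p_i',p_i'')$, an integer demand $a_i\ge0$, and a cost function $f_i$ on $[0,\infty)$ whose values can be evaluated. Each $f_i$ is concave and nondecreasing, with $f_i(0)=0$ and $f_i(q)>0$ for $q>0$. An example is the cost considered in ⁽¹⁾,

$$f_i(q)=b_iq+c_i\quad(q>0).\tag{1}$$

No relation between costs and parameters is assumed.

Let $A=\sum a_i\ge1$. A *plan* assigns to each of the $A$ required parts a type whose two parameters are at least those of the part. If $q_j$ parts are assigned to type $j$, the plan costs $\sum_j f_j(q_j)$. It is *admissible* if it uses at most $K$ types, where $K\le n$ is given. We suppose that an admissible plan exists and denote the least cost by $\mathrm{OPT}$.

**Theorem 1.** *For $0<\varepsilon\le1/2$, an admissible plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in*

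$$n^{O(1)}\,(A/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$$

*arithmetic operations and function evaluations.*

**Corollary.** *Let the demands be arbitrary nonnegative real numbers, which a plan may divide among types. Suppose that either*

*(i) the positive demands differ by a factor of at most $\Delta$, or*

*(ii) the costs have the form (1), and the $b_i$ are positive and differ by a factor of at most $\Delta$.*

*Then the same accuracy is attained in $(n\Delta/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ operations.*

**Theorem 2.** *The problem is NP-hard even when $K=n$, all demands are 0 or 1, and the costs have the form (1) with polynomially bounded integer coefficients. Hence, unless P = NP, the time in Theorem 1 cannot be made polynomial in $n$, $A$ and $1/\varepsilon$.*

We prove Theorem 1 with the factor $1+4\varepsilon$, which suffices. Logarithms are to base 2.

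**3.** Number the parts $x=1,\dots,A$ in order of the first parameter. Let $\pi(x)\in\{1,\dots,A\}$, the *height* of part $x$, be its rank in order of the second parameter. Ties are broken arbitrarily, so all heights are distinct. For each type $j$ there are integers $x_j,y_j\in[0,A]$ such that $j$ can replace part $x$ exactly when $x\le x_j$ and $\pi(x)\le y_j$. Write

$$m(u,v;y)=\#\{x:\ u<x\le v,\ \pi(x)>y\}.$$

Let $U$ be the largest value of $f_j(1)$ among the types used by a fixed optimal plan. Then $U\le\mathrm{OPT}\le AU$. The algorithm tries all $n$ possible values of $U$ and keeps the best plan obtained, so we may regard $U$ as known. Put

$$\beta_z=\frac{\varepsilon U}{A}(1+\varepsilon)^{z-1}\qquad(z=1,2,\dots),$$

and let $\ell$ be the least integer with $\beta_{\ell+1}>3AU$. Then $\ell=O(\varepsilon^{-1}\log(A/\varepsilon))$ and $\beta_\ell>U$.

A *site* is a pair $s=(j,z)$ with $1\le z\le\ell$. It has coordinates $x_s=x_j$, $y_s=y_j$, *level* $z$, and price

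$$c_s=\max_{q=0,\dots,A}\bigl(f_j(q)-\beta_zq\bigr)\ge0.$$

It *covers* the parts that type $j$ can replace. For a set $S$ of sites, let $M_z(S)$ be the number of parts covered by no site of $S$ of level at most $z$. Define

$$G(S)=\sum_{s\in S}c_s+\beta_1A+\sum_{z=1}^{\ell}\varepsilon\beta_zM_z(S).\tag{2}$$

Since $\beta_{z+1}-\beta_z=\varepsilon\beta_z$, a part contributes $\beta_z$ to (2) if $z$ is the least level at which it is covered. An uncovered part contributes $\beta_{\ell+1}$.

**Lemma 1.** *Some set $S$ of at most $K$ sites satisfies $G(S)\le(1+2\varepsilon)\mathrm{OPT}$. Conversely, any set $S$ of at most $K$ sites with $G(S)\le3AU$ yields an admissible plan of cost at most $G(S)$.*

*Proof.* Suppose the optimal plan makes $q_j\ge1$ parts of type $j$, and put $b=f_j(q_j)-f_j(q_j-1)\in[0,U]$. By concavity, $f_j(q)-bq$ attains its maximum over the nonnegative integers at $q_j$, and $bq_j\le f_j(q_j)$. Choose the site $s=(j,z)$ with the least $z$ such that $\beta_z\ge b$. Then $c_s\le f_j(q_j)-bq_j$ and $\beta_z\le(1+\varepsilon)b+\beta_1$. Therefore

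$$c_s+\beta_zq_j\le(1+\varepsilon)f_j(q_j)+\beta_1q_j.$$

Summing over the types used gives the first assertion, because $\beta_1A\le\varepsilon\,\mathrm{OPT}$.

If $G(S)\le3AU<\beta_{\ell+1}$, every part is covered. Assign each part to a covering site of least level. The resulting plan costs at most $G(S)$, since $f_j(q)\le c_{(j,z)}+\beta_zq$ and $f_j$ is subadditive. ∎

We next describe an arbitrary set $S$ of sites by a tree. Add an auxiliary site $s_0$ with coordinates $(A,0)$, level 1 and price 0. It covers nothing. Fix a total order on the sites that is consistent with the order of their coordinates $y_s$.

For a part $x$ and a level $z\ge1$, let $s_z(x)$ be the greatest site $s\in S\cup\{s_0\}$ that has level at most $z$ and $x_s\ge x$. Its coordinate $y_{s_z(x)}$ is nonincreasing in $x$ and nondecreasing in $z$. Part $x$ is counted in $M_z(S)$ exactly when $\pi(x)>y_{s_z(x)}$.

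For fixed $z$, each nonempty set $\{x:s_z(x)=s\}$ is an interval with right end $x_s$. We call it a *step* $\sigma$ of level $z(\sigma)=z$. We write it as $(l_\sigma,r_\sigma]$ and put $s(\sigma)=s$ and $y_\sigma=y_s$. There is also one step of level 0, the *root*, with interval $(0,A]$ and $y=0$.

The *parent* of a step $\tau$ of level $z\ge1$ is the step $\rho$ of level $z-1$ that contains the part $l_\tau+1$. Thus

$$l_\rho\le l_\tau<r_\rho,\qquad y_\rho\le y_\tau.\tag{3}$$

Write $\sigma\preceq\tau$ if $\sigma$ is $\tau$ or one of its ancestors.

Each step is allowed the error

$$e_\sigma=\frac\varepsilon2\sum_{\tau\succeq\sigma}2^{\,z(\sigma)-z(\tau)}\,m(l_\tau,r_\tau;y_\sigma).$$

Let $k_\sigma$ be the largest power of two not exceeding $\max(1,e_\sigma)$. Define the integers

$$\gamma=3+\lceil\log(1/\varepsilon)\rceil,\qquad T_\sigma=\gamma\,z(\sigma)-\log k_\sigma.$$

Since $e_\sigma\le\varepsilon A$, we have $1\le k_\sigma\le A$ and $-\log A\le T_\sigma\le\gamma\ell$.

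**Lemma 2.** *For every level $z\ge1$,*

$$\sum_{z(\sigma)=z}e_\sigma\le\varepsilon M_z(S).\tag{4}$$

*The number $T$ increases strictly from parent to child, and for $\sigma\preceq\tau$,*

$$k_\sigma\le2^{T_\tau-T_\sigma}k_\tau,\qquad m(l_\sigma,l_\tau;y_\sigma)\le2^{T_\tau-T_\sigma}k_\sigma.\tag{5}$$

*Proof.* Let $\sigma$ have level $z$ and $\tau\succeq\sigma$. A part counted in $m(l_\tau,r_\tau;y_\sigma)$ lies to the right of $l_\sigma$ and above $y_\sigma$, so it is counted in $M_z(S)$. The steps of level $z+h$ are disjoint, and each has exactly one $\sigma\preceq\tau$ of level $z$. Together they contribute at most $(\varepsilon/2)2^{-h}M_z(S)$ to the left side of (4). Summing over $h\ge0$ proves (4).

If $\rho$ is the parent of $\tau$, then $y_\rho\le y_\tau$ gives $e_\rho\ge e_\tau/2$. Hence $k_\tau\le2k_\rho$ and $T_\tau-T_\rho\ge\gamma-1$.

The first inequality of (5) follows from the definition of $T$. The second is trivial for $\sigma=\tau$, so let $h=z(\tau)-z(\sigma)\ge1$. By (3), the interval $(l_\sigma,l_\tau]$ is covered by the $h$ steps on the tree path from $\sigma$ to the parent of $\tau$. Therefore

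$$m(l_\sigma,l_\tau;y_\sigma)\le\frac{2^he_\sigma}{\varepsilon}\le\frac{2^{h+1}k_\sigma}{\varepsilon}\le2^{(\gamma-1)h}k_\sigma\le2^{T_\tau-T_\sigma}k_\sigma.\qquad∎$$

**4.** A *chain* of length $z$ is a sequence of $z$ integers from $[0,A]$. Chains will be the nodes of our networks. We shall move the left end of each step slightly to the left, so that the sequence of these ends along any branch of the tree belongs to a small family that does not depend on $S$.

**Lemma 3.** *From $\pi$, $\varepsilon$ and $\ell$ alone one can construct, in time $2^{O(\gamma\ell+\log A)}$, a family $\mathcal C$ of chains, closed under taking prefixes, with the following property. For every set $S$ of sites there are integers $d_\tau\in[0,l_\tau]$, one for each step, such that*

$$m(d_\tau,l_\tau;y_\tau)\le e_\tau,\tag{6}$$

*and for every step $\tau$ of level $z\ge1$ the chain*

$$D_\tau=(d_{\tau_1},\dots,d_{\tau_z})$$

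*belongs to $\mathcal C$. Here $\tau_1,\dots,\tau_z=\tau$ is the branch leading to $\tau$, with the root omitted.*

The idea is as follows. If the height $y_\rho$ of the parent were known, then by (5) the position $l_\tau$ could be given accurately enough with $O(T_\tau-T_\rho)$ bits. But heights are too expensive to record exactly. We keep only a bracket $[\lambda,\mu)$ around the current height. It is renewed when the height leaves it, or when the branch passes beyond the range for which it was prepared. Each renewal is paid for by the growth of $T$ since the previous one.

*Proof.* **Construction.** We process the tree from the root. Every step $\tau$ receives numbers $d_\tau,\lambda_\tau,\mu_\tau$. Certain steps are declared *heads*, and the head of a step is the last head on the branch leading to it, the step itself included. Each head $\sigma$ has a *base* $\alpha\preceq\sigma$ and a *horizon* $H_\sigma=T_\sigma-T_\alpha$. The root is a head and its own base, and it has $d=\lambda=\mu=0$.

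Let $\tau$ have parent $\rho$, and let $\sigma$ be the head of $\rho$. Put

$$j_\tau=\bigl\lfloor m(d_\rho,l_\tau;\lambda_\rho)/k_\tau\bigr\rfloor.$$

Among the parts to the right of $d_\rho$ with height above $\lambda_\rho$, let $d_\tau$ be the $(j_\tau k_\tau)$-th from the left. If $j_\tau=0$, put $d_\tau=d_\rho$. Then

$$d_\tau\le l_\tau,\qquad m(d_\tau,l_\tau;\lambda_\rho)<k_\tau.\tag{7}$$

There are now three cases.

(a) $y_\tau<\mu_\rho$ and $T_\tau-T_\sigma\le H_\sigma$. Then $\tau$ is not a head, and $\lambda_\tau=\lambda_\rho$, $\mu_\tau=\mu_\rho$.

(b) $y_\tau\ge\mu_\rho$. Then $\tau$ is a head with base $\sigma$. Put $v_0=\mu_\rho$.

(c) $y_\tau<\mu_\rho$ and $T_\tau-T_\sigma>H_\sigma$. Then $\tau$ is a head with the same base as $\sigma$. Put $v_0=\lambda_\rho$.

In both (b) and (c),

$$H_\tau\le2(T_\tau-T_\sigma).\tag{8}$$

In these two cases the new bracket is chosen as follows. Among the parts to the right of $d_\tau$ with height above $v_0$, let $P_\tau$ consist of the first $2^{3H_\tau+1}k_\tau$, or of all of them if there are fewer. Put

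$$g_\tau=\max(1,\,2^{-H_\tau}k_\tau),$$

which is an integer. For $i\ge1$ let $v_i$ be the $(ig_\tau)$-th smallest height in $P_\tau$, with $v_i=\infty$ if $ig_\tau>|P_\tau|$. Choose the index $i=i_\tau\ge0$ with $v_i\le y_\tau<v_{i+1}$, and set $\lambda_\tau=v_i$, $\mu_\tau=v_{i+1}$.

**Properties.** By induction, in cases (b) and (c) we have

$$\lambda_\rho\le v_0\le y_\tau,\qquad y_\alpha\le v_0,$$

where $\alpha$ is the base of $\tau$. Indeed, in case (b) we have $v_0=\mu_\sigma\ge y_\sigma$. In case (c) we have $v_0=\lambda_\sigma$, and the base is inherited from $\sigma$. In particular, the index $i_\tau$ exists.

Together with (7), the same induction shows that every step $\tau$ satisfies

$$y_\alpha\le\lambda_\tau\le y_\tau,\qquad m(d_\tau,l_\tau;\lambda_\tau)<k_\tau,\tag{9}$$

where $\alpha$ is the base of the head of $\tau$. Also $y_\tau<\mu_\tau$ unless $\tau$ is the root. Inequality (6) follows from (9): either $k_\tau\le e_\tau$, or $k_\tau=1$ and the count is zero.

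Let $\sigma$ be a head other than the root, with base $\alpha$, horizon $H$ and starting height $v_0$. If $\tau\succeq\sigma$ and $T_\tau-T_\sigma\le H$, then (7) and (5) give

$$m(d_\sigma,l_\tau;v_0)\le k_\sigma+m(l_\alpha,l_\tau;y_\alpha)\le k_\sigma+2^{2H}k_\alpha\le2^{3H+1}k_\sigma.$$

So every part in $(d_\sigma,l_\tau]$ with height above $v_0$ belongs to $P_\sigma$. It follows that

$$\#\{x\in(d_\sigma,l_\tau]:\ \lambda_\sigma<\pi(x)<\mu_\sigma\}\le g_\sigma-1\le2^{-H}k_\sigma\le k_\tau.\tag{10}$$

**The indices are small.** Again let $\rho$ be the parent of $\tau$ and $\sigma$ the head of $\rho$.

Suppose first that $T_\tau-T_\sigma\le H_\sigma$. Then $\sigma$ is not the root, $\lambda_\rho=\lambda_\sigma$ and $y_\rho<\mu_\sigma$. Divide the parts counted in $m(d_\rho,l_\tau;\lambda_\rho)$ into those with $x\le l_\rho$, those with $x>l_\rho$ and height above $y_\rho$, and the rest. Applying (9), (5) and (10) respectively,

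$$m(d_\rho,l_\tau;\lambda_\rho)\le k_\rho+2^{T_\tau-T_\rho}k_\rho+k_\tau.$$

Another use of (5) gives

$$j_\tau\le3\cdot4^{T_\tau-T_\rho}.\tag{11}$$

Suppose next that $T_\tau-T_\sigma>H_\sigma$, so that $\tau$ is a head. If $\alpha$ is the base of $\sigma$, then $T_\tau-T_\alpha\le2(T_\tau-T_\sigma)$. By (9) and (5),

$$m(d_\rho,l_\tau;\lambda_\rho)\le k_\rho+m(l_\alpha,l_\tau;y_\alpha)\le2\cdot4^{T_\tau-T_\alpha}k_\tau,$$

and hence

$$j_\tau\le2\cdot16^{T_\tau-T_\sigma}.\tag{12}$$

Finally, whenever $\tau$ is a head, (8) gives

$$i_\tau\le|P_\tau|/g_\tau\le2^{4H_\tau+1}\le2\cdot256^{T_\tau-T_\sigma}.\tag{13}$$

**Counting.** Describe a branch by the value of $\log k$ at the root, followed by one record for each further step $\tau$. The record contains $T_\tau-T_\rho$, $j_\tau$, the case that occurred, and $i_\tau$ if $\tau$ is a head. These data and $\pi$ determine successively all the numbers $T,k,d,\lambda,\mu$ along the branch, together with its heads and bases. The set $S$ is not needed for this.

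Write each nonnegative integer $t$ in a self-delimiting code of $O(\log(t+2))$ bits. By (11)–(13), the record of $\tau$ takes $O(T_\tau-T_\rho)$ bits. If $\tau$ is a head it takes $O(T_\tau-T_\sigma)$ more, where $\sigma$ is the preceding head. Both sums telescope along the branch. Thus the whole description has at most $C(\gamma\ell+\log A)$ bits, for an absolute constant $C$.

Decode every binary string of at most this length. Discard those that are malformed, have more than $\ell$ records, give a value of $k$ outside $[1,A]$, or call for a part that does not exist. Let $\mathcal C$ consist of the resulting chains and their prefixes. ∎

**5.** Add to $\mathcal C$ the constant chains $\mathbf 0$ and $\mathbf A$ of every length up to $\ell$, and let $\mathcal C_z$ be the set of its chains of length $z$. For a nonempty chain $D$, let $D^-$ be the chain with its last entry removed.

We define numbers $L_z(D,D',t,r)$ for $D,D'\in\mathcal C_z$, a site $t$, and $0\le r\le K$. The site $t$, which may be $s_0$, is one that has already been paid for. The number $r$ limits how many further sites may be bought. Put $L_0=0$.

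For $z\ge1$ the network $\mathcal N_z(t)$ has nodes $(D,r)$ with $D\in\mathcal C_z$ and $0\le r\le K$. Take chains $D,D'\in\mathcal C_z$ with last entries $d,d'$, a site $s$ (possibly $s_0$) of level at most $z$ with $x_s\ge d'$, and an integer $r'\ge0$. Put $\chi=0$ if $s\in\{t,s_0\}$, and $\chi=1$ otherwise. Whenever $r+r'+\chi\le K$, draw an arc labelled $s$ from $(D,r)$ to $(D',r+r'+\chi)$, of length

$$\chi c_s+\varepsilon\beta_z\,m(d,d';y_s)+L_{z-1}(D^-,D'^-,s,r').\tag{14}$$

Let $L_z(D,D',t,r)$ be the least length of a walk in $\mathcal N_z(t)$ from $(D,0)$ to a node $(D',r'')$ with $r''\le r$. The empty walk is allowed, and the value is $\infty$ if no walk exists. All lengths are nonnegative, so these numbers can be computed for $z=1,\dots,\ell$ in time polynomial in $n$, $A$, $\ell$ and $|\mathcal C|$. Put

$$L=L_\ell(\mathbf 0,\mathbf A,s_0,K).$$

**Lemma 4.** *Every set $S$ of at most $K$ sites satisfies $\beta_1A+L\le(1+\varepsilon)G(S)$. From a walk attaining $L$ one obtains a set $S'$ of at most $K$ sites with $G(S')\le\beta_1A+L$.*

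*Proof.* Take the steps of $S$ and the chains given by Lemma 3. For a step $\sigma$ of level $z\ge1$, let $D'_\sigma$ be the chain of the next step of the same level, or $\mathbf A$ if $\sigma$ is the last. The last entry of $D'_\sigma$ is at most $r_\sigma=x_{s(\sigma)}$. Hence $\sigma$ gives an arc from $D_\sigma$ to $D'_\sigma$ labelled $s(\sigma)$. The first step of each level has the chain $\mathbf 0$, so the arcs of level $\ell$ form a walk from $\mathbf 0$ to $\mathbf A$.

For $z\ge2$, attach to $\sigma$ the steps $\tau$ of level $z-1$ with $l_\sigma<r_\tau\le r_\sigma$. The parent of $\sigma$ is the first step of that level with $r_\tau>l_\sigma$. The parent of the step after $\sigma$, if there is one, is the first with $r_\tau>r_\sigma$. Therefore the arcs of the attached steps form a walk, possibly empty, from $D_\sigma^-$ to $(D'_\sigma)^-$. We use this walk to bound the last term of (14). In this way every step of positive level is used exactly once.

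If a site $s$ has a step at some level, it has one at every lower level down to its own, and all these steps have right end $x_s$. Each of them except the highest is thus attached to a step of the same site, and its arc has $\chi=0$. So each site of $S$ is paid for and counted at most once.

By (6), the middle term of (14) for the step $\sigma$ is at most $\varepsilon\beta_z\bigl(m(l_\sigma,r_\sigma;y_\sigma)+e_\sigma\bigr)$. By (4), these terms sum over level $z$ to at most $(1+\varepsilon)\varepsilon\beta_zM_z(S)$. Comparison with (2) proves the first assertion.

For the second, take a walk attaining $L$ and recursively expand the last term of each arc length into a walk attaining it. At each level $z$ the resulting walks join into a sequence of arcs leading from the chain $\mathbf 0$ to the chain $\mathbf A$. Let $S'$ be the set of labels other than $s_0$. Each site of $S'$ has $\chi=1$ at an occurrence of highest level. Hence $|S'|\le K$, and $L$ includes the prices of all these sites.

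At level $z$ the last entries of the chains run from $0$ to $A$. So every part $x$ satisfies $d<x\le d'$ for some arc, whose label $s$ has level at most $z$ and $x_s\ge x$. If $x$ is counted in $M_z(S')$, then $\pi(x)>y_s$, and $x$ is counted in $m(d,d';y_s)$. The middle terms of level $z$ therefore sum to at least $\varepsilon\beta_zM_z(S')$. ∎

*Proof of Theorem 1.* By Lemmas 1 and 4,

$$G(S')\le(1+\varepsilon)(1+2\varepsilon)\mathrm{OPT}\le(1+4\varepsilon)\mathrm{OPT}\le3AU.$$

Lemma 1 turns $S'$ into an admissible plan of cost at most $G(S')$. The time bound follows from Lemma 3, since

$$\gamma\ell+\log A=O\bigl(\varepsilon^{-1}\log(1/\varepsilon)\log(A/\varepsilon)\bigr).\qquad∎$$

*Proof of the Corollary.* Round each demand up to a multiple of a unit $\eta$, and enlarge its allocations in an optimal plan in proportion.

In case (i), take $\eta$ to be $\varepsilon$ times the least positive demand. Every quantity grows by a factor of at most $1+\varepsilon$, and by concavity so does the cost.

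In case (ii), take $\eta=\varepsilon\sum a_i/(n\Delta)$. The same types are used, and the cost grows by at most $n\eta\max b_i\le\varepsilon\min b_i\sum a_i\le\varepsilon\,\mathrm{OPT}$.

In both cases there are at most $n\Delta/\varepsilon+n$ units in all. For a fixed set of permitted types, the plans form a product of simplices, and the concave cost is minimized at a vertex. Thus treating the units as indivisible loses nothing. Apply Theorem 1 to the functions $f_j(\eta q)$, discard the surplus, and rescale $\varepsilon$. ∎

**6.** It remains to show that an exact polynomial algorithm should not be expected. Call two points of $\mathbb Z^2$ adjacent if their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Bringmann, Cabello and Emmerich ⁽⁸⁾ proved that finding a largest independent set in a finite induced subgraph of this triangular lattice is NP-hard. We adapt their reduction from that problem.

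*Proof of Theorem 2.* Let $V$ be the vertex set. By translating its components, we may assume that $V\subset\{3,\dots,N\}^2$ with $N$ polynomial in $|V|$.

For every $(u,v)\in\{2,\dots,N\}^2$ create an ordinary type with these parameters, demand 1 and cost $2(u+v)q$. For every $(i,j)\in V$ create a special type with these parameters, demand 0 and cost $2(i+j-2)q+7$ for $q>0$. Let $B$ be the cost of making every part as its own ordinary type. Using another ordinary type saves nothing.

The special type $(i,j)$ saves 4 on the part $(i,j)$, saves 2 on each of $(i-1,j)$ and $(i,j-1)$, and gives no positive saving on any other part. After the charge 7, its net saving is at most 1. It equals 1 if the type serves exactly these three parts, and it is negative if the type is used but misses one of them. The triples of two distinct points of $V$ intersect exactly when the points are adjacent. Hence $B-\mathrm{OPT}$ is the size of a largest independent set in $V$.

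All plans have integer costs and $\mathrm{OPT}\le B$. So accuracy $\varepsilon<1/B$ would give the exact optimum, and $B$ is polynomially bounded. ∎

**Remark 1.** The time in Theorem 1 is polynomial in $A$, but not in $\log A$. A scheme polynomial in $\log A$ would give a polynomial approximation scheme for covering points by weighted orthants in $\mathbb R^3$, which as far as I know is open. To see this, replace the third coordinates by ranks and take a large integer $R$. Turn an orthant with apex $(p',p'',z)$ and weight $c$ into a type with parameters $(p',p'')$, no demand and cost $c+R^{-2z}q$. Turn a point $(p',p'',t)$ into a type with parameters $(p',p'')$, demand $R^{2t-1}$ and cost $Rq$. Apart from set-up charges, serving this demand costs at most $1/R$ by an orthant containing the point, and at least $R$ by any other type.

**Remark 2.** With four parameters there is no polynomial approximation scheme unless P = NP, even for demands 0 and 1. Indeed, covering points by the fewest rectangles from a given family of axis-parallel rectangles is APX-hard ⁽¹¹⁾. Represent a point $(u,v)$ by a type $(u,-u,v,-v)$ with demand 1, and a rectangle $[u_1,u_2]\times[v_1,v_2]$ by a type $(u_2,-u_1,v_2,-v_1)$ with demand 0. Charge 1 for each type used. The case of three parameters is not settled here.
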